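# Pontryagin's principle for Dieudonné-Rashevsky type problems with polyconvex integrands: a sharp condition for integrable multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gradient-constrained problems on an $m$-dimensional domain with a convex control set $K$. The integrand is the sum of a finite, possibly nonsmooth polyconvex function and a convex function $b$, which may be infinite on $\partial K$. In general, Pontryagin's principle admits no integrable multiplier. We prove that one exists if $1/d_0(u^*)\in L^m$, where $d_0(u^*)$ is the distance of the optimal control from those supporting hyperplanes of $K$ whose normals have rank less than $m$. This condition is automatic if the slope of $b$ grows at least like $d_0^{-m}$. Within this class, with the number of states unrestricted, the exponent $m$ cannot be lowered. If $b$ grows like $\operatorname{dist}(\cdot,\partial K)^{-\beta}$, the multiplier belongs to $L^{p/(p-1)}$ whenever $1/p+1/\beta<1/m$.

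## 1. Introduction.

We study first-order necessary conditions for the control problem

$$F(x,u)=\int_\Omega\big(f(s,x(s),u(s))+b(u(s))\big)\,ds\longrightarrow\inf!\,;\qquad x\in W^{1,\infty}_0(\Omega,\mathbb R^n);\tag{1.1}$$

$$Jx(s)=u(s)\in K\subset\mathbb R^{nm}\quad\text{for almost all }s\in\Omega\subset\mathbb R^m.\tag{1.2}$$

Here $n,m\ge2$, $K$ is a convex body with $0\in\operatorname{int}K$, and $f$ is finite and polyconvex in its last argument. The function $b$ is convex and may be infinite at boundary points of $K$.

For $b=0$ on $K$, this is the problem of [Wagner 13]. The main theorem of that paper, Theorem 4.3., assumes a continuously differentiable convex representative of $f$. It asserts that every global minimizer satisfies Pontryagin's principle with a multiplier $y^{(1)}\in L^{p/(p-1)}$, $p>m$; see also [Wagner 14]. This assertion needs a further hypothesis: in Example 3.2. below, no multiplier exists even in $L^1$. The gap lies in Proposition 4.9. of [Wagner 13], where a point in the intersection of two variational sets is assumed to be generated by the same functions in both.

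We therefore ask when the principle does hold with functions as multipliers. Let $d_0(v)$ be the distance of $v\in K$ from the supporting hyperplanes of $K$ with normals of rank less than $m$. We assume locally bounded data and continuous differentiability in the state, but no differentiability in the control. For every weak local minimizer, we prove the following.

1. If $1/d_0(u^*)\in L^m$, the principle holds exactly, with $y^{(1)}\in L^1$. The control restriction is allowed to be active. The hypothesis is automatic if the slope of $b$ grows at least like $d_0^{-m}$ (Theorem 4.2.).
2. If $b$ grows like $\operatorname{dist}(\cdot,\partial K)^{-\beta}$, then $y^{(1)}\in L^{p/(p-1)}$ for $1/p+1/\beta<1/m$. This range approaches Wagner's range $p>m$ as $\beta\to\infty$ (Theorem 4.3.).
3. Without either hypothesis, there are multipliers of size $O(\varepsilon^{-m-1})$ which satisfy the canonical equation exactly and the maximum condition outside a set of measure $\varepsilon$ (Theorem 4.4.).

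The exponent $m$ in the first result is optimal (Theorem 4.5.). The examples showing this use an unbounded $b$ and a large $n$. We do not determine the optimal exponent for $b=0$ or for a prescribed $K$, and we do not claim optimality in the second and third results.

An $\varepsilon$-maximum principle for related problems was proved in [Pickenhain/Wagner 00]. Generalized multipliers for gradient constraints are surveyed in [Rodrigues/Santos 18]. Integrable stresses were obtained in [Beck/Bulíček/Málek/Süli 17] for monotone limiting strain systems under structural assumptions, and autonomous convex extended-valued integrands are treated by duality in [Koch/Kristensen 22]. Our integrands are nonconvex and only measurable in $s$, and $K$ is an arbitrary convex body.

Several tools are taken from elsewhere. We use the structure theorem of [De Philippis/Rindler 16]. Our smoothing procedure is de Rham's regularization of currents with a variable radius, applied on a level set of the maximal function as in truncation methods, cf. [Schiffer 21]. The bound in the third result is a dual counterpart of the truncation estimate in [Müller 99], where the exponent $m+1$ already appears.

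Section 2 contains the notions of convexity and degeneracy we need. Section 3 states the assumptions and the optimality conditions. The main theorems are stated in Section 4 and proved there, except for sharpness, which occupies Section 5. Section 6 treats image registration.

**Notations.** The dot and $|\cdot|$ denote the Euclidean scalar product and norm, also for matrices. The Lebesgue measure of $E$ is $|E|$, and $\operatorname{avg}$ denotes a mean value. The divergence of a matrix field is taken row by row. Elements of $W_0^{1,\infty}$ are Lipschitz functions with zero boundary values; they and their gradients are extended by zero. The support function of $K$ is $h_K$, and $b^*$ and $\partial b$ are the conjugate and the subdifferential of $b$. The constants $c,C>0$ may change from line to line.

## 2. Polyconvex functions and degenerate normals.

**Definition 2.1. (Polyconvex function)** Let $T_k(v)$ be the vector of the $(k,k)$-minors of $v\in\mathbb R^{nm}$, and let $T(v)=(v,T_2(v),\dots,T_{n\wedge m}(v))$. A function of the form $g\circ T$ with convex $g$ is called polyconvex, and $g$ is called a convex representative, cf. [Dacorogna 08]. We write the argument of $g$ as $(v,\omega)$ with $\omega=(\omega_2,\dots,\omega_{n\wedge m})$.

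**Definition 2.2. (Distance from degenerate hyperplanes)** For $v\in K$, put $d(v)=\operatorname{dist}(v,\partial K)$ and

$$d_0(v)=\min\{\,h_K(\nu)-\nu\cdot v\ :\ |\nu|=1,\ \operatorname{rank}\nu<m\,\}.$$

Both functions are concave, and $d_0\ge d$. The zeros of $d_0$ are the boundary points which have a nonzero normal of rank less than $m$.

Throughout, $b:\mathbb R^{nm}\to[0,\infty]$ is convex and lower semicontinuous, with $b(0)=0$. It is finite on $\operatorname{int}K$ and infinite outside $K$. We put

$$D(\eta,v)=b^*(\eta)+b(v)-\eta\cdot v\ \ge0 .$$

This quantity vanishes precisely if $\eta\in\partial b(v)$.

**Definition 2.3. (Steep functions and barriers)** The function $b$ is *steep of order* $\alpha>0$ if $d_0(v)^{-\alpha}\le C(1+|\eta|)$ whenever $\eta\in\partial b(v)$. It is a *barrier of order* $\beta>0$ if $c\,d^{-\beta}-C\le b\le C\,d^{-\beta}$ on $\operatorname{int}K$.

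**Lemma 2.4.**

1) A barrier of order $\beta$ satisfies $d(v)^{-\beta-1}\le C(1+|\eta|)$ for $\eta\in\partial b(v)$. In particular, it is steep of order $\beta+1$.

2) For every $a>0$, the function given on $K$ by $b=a\,(d_0^{1-m}-d_0(0)^{1-m})_+$ is steep of order $m$.

**Proof.** 1) By convexity, $b=\infty$ on $\partial K$. It suffices to consider small $d(v)>0$. Put $v'=(1-Nd(v))\,v$, so that $d(v')\ge Nd(v)\,d(0)$. For a large fixed $N$, we get

$$N d(v)\,|v|\,|\eta|\ge b(v)-b(v')\ge \tfrac c2\,d(v)^{-\beta}-C .$$

2) Let $d_0(v)<d_0(0)$. Insert $d_0(tv)\ge t\,d_0(v)+(1-t)\,d_0(0)$ into $(1-t)\,\eta\cdot v\ge b(v)-b(tv)$ and let $t\uparrow1$. This gives $\eta\cdot v\ge a(m-1)\,d_0(v)^{-m}\,(d_0(0)-d_0(v))$. ∎

## 3. The control problem.

### a) Basic assumptions.

We refer to (1.1)–(1.2) as (P).

**Assumptions 3.1.**

1) $n,m\ge2$, and $\Omega$ is the closure of a bounded strongly Lipschitz domain.

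2) $K$ is a convex body with $0\in\operatorname{int}K$, and $b$ is as in Section 2.

3) $f(s,\xi,v)=g(s,\xi,T(v))$, where $g(s,\xi,v,\omega)$ is measurable in $s$, differentiable in $\xi$ and convex in $(v,\omega)$. The gradient $\nabla_\xi g$ is continuous in $(\xi,v,\omega)$. Both $g$ and $\nabla_\xi g$ are bounded on bounded sets.

Condition 3) holds for every convex representative which is jointly continuous together with $\nabla_\xi g$. A *minimizer* is a feasible pair $(x^*,u^*)$ with finite objective which is optimal within some $W^{1,\infty}$-neighbourhood of $x^*$. This includes global minimizers.

### b) The optimality conditions.

Given a minimizer, put $w_k^*=T_k(u^*)$ for $k\ge2$. For multipliers $y^{(1)},\dots,y^{(n\wedge m)}$, define

$$\begin{aligned}\mathcal W(s,v,\omega)={}&g(s,x^*,v,\omega)-g(s,x^*,u^*,w^*)+b(v)-b(u^*)-y^{(1)}\cdot(v-u^*)\\&+\sum_{k\ge2}y^{(k)}\cdot\big(\omega_k-w_k^*-T_k'(u^*)(v-u^*)\big),\end{aligned}$$

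with all functions evaluated at $s$. The pointwise maximum condition and the canonical equation are

$$\mathcal W(s,v,\omega)\ge0\quad\text{for almost all }s\in\Omega,\text{ all }v\in K\text{ and all }\omega;\tag{MP}$$

$$\int_\Omega\big(\nabla_\xi g(s,x^*,u^*,w^*)\cdot\varphi+y^{(1)}\cdot J\varphi\big)\,ds=0\quad\forall\,\varphi\in W^{1,\infty}_0(\Omega,\mathbb R^n).\tag{K}$$

For $b=0$ on $K$, these are the conditions of [Wagner 13], normalized by $\lambda_0=1$. The integrated condition (M) of that paper is equivalent to (MP). If $y^{(1)}\in L^{p/(p-1)}$, then (K) extends to all $\varphi\in W_0^{1,p}$.

### c) An additional hypothesis is necessary.

**Example 3.2.** Let $n=m=2$ and $\Omega=[-1,1]\times[-2,2]$. Let $K$ be the closed unit ball, and let $b=0$ on $K$. Take a nonatomic singular probability measure $\mu$ on $[0,1/2]$, with distribution function $H$, and a nonzero function $0\le\chi\in C_c^\infty(-1,0)$. The integrand

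$$f=-\chi'(s_1)\,H(s_2)\,v_{12}$$

is continuous, and it is linear in $v$. Integrating by parts twice, we find for feasible $x$ that

$$F=-\iint\chi(s_1)\,\partial_1x_1\,ds_1\,d\mu(s_2)\ge-\int\chi\,ds_1 .$$

Equality holds for $x^*=(\operatorname{dist}(\cdot,\partial\Omega),0)$.

On $(-1,0)\times(-1,1)$ we have $u^*=e_1\otimes e_1$. There, (MP) forces $y^{(2)}=0$, and the first row of $y^{(1)}$ must have the form $(\lambda,-\chi'H)$. Then (K) gives $\partial_1\lambda=\chi'(s_1)\,ds_1\otimes\mu$. If $\lambda$ were integrable, testing in the variable $s_1$ with $\chi'$ would show that $\mu$ is absolutely continuous. Hence no $y^{(1)}\in L^1$ exists.

## 4. Pontryagin's principle.

### a) The special case $n=m=2$.

If $n=m=2$ and $K=\{|v|\le R\}$, then $d_0(v)=R-\|v\|$, where $\|\cdot\|$ is the operator norm. The main theorem then reads as follows.

**Theorem 4.1. (Pontryagin's principle for $n=m=2$)** Let Assumptions 3.1. hold with $n=m=2$ and $K=\{|v|\le R\}$. If a minimizer satisfies $\int_\Omega(R-\|u^*\|)^{-2}\,ds<\infty$, then (MP) and (K) hold with some $y^{(1)}\in L^1$ and $y^{(2)}\in L^\infty$.

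### b) The main theorems in the general case.

**Theorem 4.2. (Pontryagin's principle with an integrable multiplier)** Under Assumptions 3.1., let $(x^*,u^*)$ be a minimizer of (P) with

$$\int_\Omega d_0(u^*(s))^{-m}\,ds<\infty.\tag{4.1}$$

Then there are $y^{(1)}\in L^1$ and $y^{(k)}\in L^\infty$, $k\ge2$, satisfying (MP) and (K).

If $b$ is steep of order $m$, in particular if it is a barrier of order $\beta\ge m-1$, then every minimizer satisfies (4.1).

**Theorem 4.3. (Higher integrability)** Under Assumptions 3.1., let $b$ be a barrier of order $\beta>m$. Then every minimizer satisfies (MP) and (K) with $y^{(k)}\in L^\infty$, $k\ge2$, and

$$y^{(1)}\in L^{p/(p-1)}\quad\text{for all }p\in(1,\infty)\text{ with }\ \frac1p+\frac1\beta<\frac1m .$$

**Theorem 4.4. (Bounded multipliers with a remainder)** Under Assumptions 3.1., let $(x^*,u^*)$ be a minimizer and $0<\varepsilon<1$. Then there are multipliers satisfying (K) and a function $e\ge0$ such that $\mathcal W(s,v,\omega)\ge-e(s)$ for almost all $s$, all $v\in K$ and all $\omega$. Moreover,

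$$\int_\Omega e\,ds\le\varepsilon,\qquad|\{e>0\}|\le\varepsilon,\qquad\|y^{(1)}\|_{L^1}+\sum_{k\ge2}\|y^{(k)}\|_{L^\infty}\le C,\qquad\|y^{(1)}\|_{L^\infty}\le C\varepsilon^{-m-1}.$$

The constant $C$ depends only on the data of (P).

**Theorem 4.5. (Sharpness of the exponent $m$)** Let $m\ge2$, let $\Omega$ be as in Assumptions 3.1., and let $m-1<\alpha<m$. There exist $n$, a convex body $K\subset\mathbb R^{nm}$ with $0\in\operatorname{int}K$, a barrier $b$ of order $\alpha-1$ and $G\in L^\infty$ with the following property. For $f=G(s)\cdot v$, problem (P) has a global minimizer with $d_0(u^*)^{-\alpha}\in L^1$ for which (MP) and (K) admit no multiplier $y^{(1)}\in L^1$.

This $b$ is steep of order $\alpha$ by Lemma 2.4. Thus $m$ cannot be replaced by a smaller number in either hypothesis of Theorem 4.2.

### c) Common part of the proofs.

**Sketch.** We linearize the polyconvex term (Step 1) and obtain a multiplier $\sigma$ which is a measure (Step 2). We then smooth $\sigma$ while preserving the canonical equation, and we estimate the cost of doing so (Steps 3 and 4). For Theorem 4.2., this estimate is iterated over a sequence of scales. The iteration confines a portion of any singular part of $\sigma$ to a set of length zero, which a divergence-free measure cannot charge.

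• **Step 1. Linearization.** Let $\mathcal Y$ be the set of measurable selections $Y=(Y_1,\dots,Y_{n\wedge m})$ of the subdifferential of $g(s,x^*(s),\cdot)$ at $T(u^*(s))$. It is a nonempty, convex, weak\*-compact subset of $L^\infty$.

Let $x\in W_0^{1,\infty}$ satisfy $\int b(Jx)\,ds<\infty$, and put $\varphi=x-x^*$. Compare $x^*$ with $x^*+t\varphi$ and let $t\downarrow0$. Convexity of $b$, dominated convergence and measurable selection give

$$\max_{Y\in\mathcal Y}\int_\Omega\big(\nabla_\xi g\cdot\varphi+Y\cdot T'(u^*)J\varphi+b(Jx)-b(u^*)\big)\,ds\ge0 .$$

The integral is convex in $x$, and it is affine and weak\*-continuous in $Y$. By the minimax theorem [Fan 53], a single $Y\in\mathcal Y$ makes it nonnegative for all such $x$.

Integrating $1_\Omega\nabla_\xi g$ in the variable $s_1$, we find a bounded field $B$ with $-\operatorname{div}B=\nabla_\xi g$ in $\Omega$. Put $G=T'(u^*)^{\mathsf T}Y+B$ on $\Omega$, and $G=0$ elsewhere. Then $x^*$ minimizes

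$$I(x)=\int_\Omega\big(b(Jx)+G\cdot Jx\big)\,ds$$

over $W_0^{1,\infty}$. Write $I^*=I(x^*)$.

Suppose that $\eta\in L^1$ satisfies $\operatorname{div}(\eta+G)=0$ in $\operatorname{int}\Omega$, and put

$$y^{(1)}=\eta+G-B,\qquad y^{(k)}=-Y_k\quad(k\ge2).\tag{4.2}$$

Then (K) holds, since every element of $W_0^{1,\infty}$ is a weak\* limit of test functions. The subgradient inequality for $g$ gives

$$\mathcal W(s,v,\omega)\ge b(v)-b(u^*)-\eta\cdot(v-u^*)\ge-D(\eta,u^*).\tag{4.3}$$

• **Step 2. A multiplier which is a measure.** The convex functional $I_b(z)=\int_\Omega b(z)\,ds$ on $C^0(\Omega,\mathbb R^{nm})$ is continuous at $0$. On the subspace of gradients of test functions, it dominates $I^*-\int G\cdot z\,ds$. By the Hahn-Banach theorem, there is a matrix-valued measure $\sigma$ on $\Omega$ with

$$\operatorname{div}(\sigma+G\,ds)=0\ \text{ in }\operatorname{int}\Omega,\qquad I_b^*(\sigma)\le-I^*.\tag{4.4}$$

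Let $\sigma=\sigma^a\,ds+\nu\,|\sigma^s|$, with $|\nu|=1$, be its Lebesgue decomposition. By [Rockafellar 71], Theorem 5,

$$I_b^*(\sigma)=\int_\Omega b^*(\sigma^a)\,ds+\int_\Omega h_K(\nu)\,d|\sigma^s| .$$

Since $0\in\operatorname{int}K$, it follows that $|\sigma|(\Omega)\le C$. For a Borel function $z$ with values in $K$, put

$$\mathcal D(z)=I_b^*(\sigma)-\int z\cdot d\sigma+\int_\Omega b(z)\,ds=\int_\Omega D(\sigma^a,z)\,ds+\int_\Omega\big(h_K(\nu)-\nu\cdot z\big)\,d|\sigma^s| .$$

Both integrands on the right are nonnegative.

• **Step 3. Smoothing with a variable radius.** There are $X\in C_c^\infty(\mathbb R^m,\mathbb R^m)$ and $\varepsilon_0>0$ such that

$$s+\varrho\,(X(s)+h)\notin\Omega\qquad\text{for }s\in\partial\Omega,\ |h|\le1,\ 0<\varrho\le\varepsilon_0.\tag{4.5}$$

Indeed, in each boundary chart a sufficiently long outward vertical vector $X_i$ has this property, also for starting points outside $\Omega$. Put $X=\sum\psi_iX_i$ with a partition of unity, and carry out the steps $\varrho\,\psi_i(s)(X_i+h)$ successively. We write $C_X=1+\sup|X|$.

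Call a function $r:\mathbb R^m\to[0,\varepsilon]$ an *$\varepsilon$-radius* if

- $r$ is $\varepsilon$-Lipschitz,
- $E=\{r>0\}$ is bounded and $r$ is of class $C^1$ on $E$,
- $\sigma^s$ is concentrated on $E$.

For $|h|\le1$, put $\Phi_h(s)=s+r(s)(X(s)+h)$. We decrease $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$, the map $\Phi_h-\mathrm{id}$ has Lipschitz constant at most $C\varepsilon\le1/2$. Then $\Phi_h$ is a bi-Lipschitz homeomorphism which fixes the complement of $E$ and maps $E$ onto itself.

For a matrix-valued measure $\mu$, define $S\mu$ by

$$\int z\cdot dS\mu=\int_{\mathbb R^m\setminus E}z\cdot d\mu+\operatorname*{avg}_{|h|\le1}\int_E\big(z(\Phi_h)\,J\Phi_h\big)\cdot d\mu .$$

The measure $S\sigma$ is absolutely continuous, because $r>0$ on $E$. The measure $S(G\,ds)$ has a density bounded by $C$ and equal to $G$ outside $E$. Hence

$$\sigma_r=\big(S(\sigma+G\,ds)-G\big)\big|_\Omega$$

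is an integrable function. It equals $\sigma^a$ on $\Omega\setminus E$, and $\int_{E\cap\Omega}|\sigma_r|\,ds\le C(|\sigma|(E)+|E|)$.

We claim that $\operatorname{div}(\sigma_r+G)=0$ in $\operatorname{int}\Omega$. Let $\varphi$ be a test function on $\operatorname{int}\Omega$. By (4.5), the Lipschitz function $\varphi\circ\Phi_h$ vanishes near $\partial\Omega$. It is of class $C^1$ on $E$, and its gradient equals $J\varphi$ almost everywhere outside $E$. Consequently, the gradients of its mollifications converge boundedly and $(|\sigma|+ds)$-almost everywhere on $\Omega$. We may therefore insert $\varphi\circ\Phi_h$ into (4.4). Averaging over $h$ proves the claim.

Now let $z:\Omega\to K$ be a Borel function with $b(z)\in L^1$, extended by zero. The definition of $S$ and a change of variables give

$$\int_\Omega\sigma_r\cdot z\,ds\le\operatorname*{avg}_h\int z(\Phi_h)\cdot d\sigma+C\,\mathcal E(r),\qquad\text{where }\ \mathcal E(r)=\varepsilon\,|\sigma|(E)+|E|,$$

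$$\int_\Omega b(z(\Phi_h))\,ds\le\int_\Omega b(z)\,ds+C\varepsilon\int_Eb(z)\,ds .$$

Testing the equation for $\sigma_r$ with $x^*$, we also have $\int_\Omega(\sigma_r\cdot u^*-b(u^*))\,ds=-I^*\ge I_b^*(\sigma)$. Together, these relations yield

$$\int_\Omega\big(\sigma_r\cdot(z-u^*)-b(z)+b(u^*)\big)\,ds+\operatorname*{avg}_h\mathcal D(z\circ\Phi_h)\le C\,\mathcal E(r)+C\varepsilon\int_Eb(z)\,ds.\tag{4.6}$$

Choose for $z$ a Borel selection of $\partial b^*(\sigma_r)$. Since $b^*\ge0$, we have $b(z)\le\sigma_r\cdot z\le C|\sigma_r|$. Hence

$$\int_\Omega D(\sigma_r,u^*)\,ds\le C\,\mathcal E(r).\tag{4.7}$$

• **Step 4. Radii adapted to the maximal function.** Let $0\le\mu_0\in L^1(\mathbb R^m)$ have bounded support, and put $\pi=|\sigma|+\mu_0\,ds$. Let $E_t$ be the open set on which the centered maximal function of $\pi$ exceeds $t$. It carries $\sigma^s$. Put

$$\ell_t=\operatorname{dist}(\cdot,\mathbb R^m\setminus E_t),\qquad\tau(t)=|\sigma^s|(\Omega)+\int_{\{|\sigma^a|+\mu_0>t\}}(|\sigma^a|+\mu_0)\,ds .$$

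The weak type inequality, and comparison with a nearest point outside $E_t$, give

$$t\,|E_t|+\pi(E_t)\le C\,\tau(t/2),\qquad\pi\big(B(s,2\ell_t(s))\big)\le C\,t\,\ell_t(s)^m.\tag{4.8}$$

The regularized distance of [Stein 70], Chapter VI, §2, provides a $1$-Lipschitz function $\Delta_t$, smooth on $E_t$, with $c_*\ell_t\le\Delta_t\le\ell_t$. Here $c_*>0$ depends only on $m$. For large $t$ we have $\ell_t\le1$, and $r_t=\Delta_t/t$ is a $(1/t)$-radius with

$$\mathcal E(r_t)\le C\,\tau(t/2)/t.\tag{4.9}$$

The constants in (4.8) and (4.9) do not depend on $\mu_0$.

By (4.7), $\int_{\Omega\setminus E_t}D(\sigma^a,u^*)\,ds\to0$ as $t\to\infty$. Therefore

$$\sigma^a(s)\in\partial b(u^*(s))\quad\text{almost everywhere.}\tag{4.10}$$

In particular, $b(u^*)\le C|\sigma^a|$. We now insert a Borel representative $z=u^*$ into (4.6). For every $\varepsilon$-radius $r$ with $\varepsilon\le\varepsilon_0$, we obtain

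$$\operatorname*{avg}_h\,\mathcal D(u^*\circ\Phi_h)\le C\,\mathcal E(r).\tag{4.11}$$

Finally, $u^*\circ\Phi_h=0$ on $E\cap\partial\Omega$ by (4.5). Thus (4.11) with $r=r_t$ and $t\to\infty$ gives $|\sigma^s|(\partial\Omega)=0$.

### d) Proof of Theorem 4.2.

If $b$ is steep of order $m$, then (4.10) and $\sigma^a\in L^1$ imply (4.1). So assume (4.1). It suffices to prove $\sigma^s=0$, because (4.2), (4.3) and (4.10) then apply with $\eta=\sigma^a$.

Suppose that $\sigma^s\neq0$. Let $P$ be the probability measure proportional to $|\sigma^s|$, with expectation $\mathbb E$.

• **Step 1. Passage from one level to another.** We use [De Philippis/Rindler 16], Theorem 1.1: the polar of a divergence-free matrix-valued measure has rank less than $m$ almost everywhere with respect to the singular part. Thus, $P$-almost everywhere, $h_K(\nu)-\nu\cdot v\ge d_0(v)$ for all $v\in K$.

Let $\Lambda$ be a large number, to be fixed below. Take $\mu_0=\Lambda\,d_0(u^*)^{-m}$ on the $C_X\varepsilon_0$-neighbourhood of $\Omega$, and $\mu_0=0$ elsewhere. With the maps $\Phi_h$ belonging to $r_t$, put

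$$\delta_t(s)=\operatorname*{avg}_h\,d_0\big(u^*(\Phi_h(s))\big).$$

Since $\tau(t)\to|\sigma^s|(\Omega)$, the estimates (4.9) and (4.11) yield

$$\mathbb E\,\delta_t\le C/t\qquad\text{for }t\ge t_0(\Lambda),\tag{4.12}$$

where $C$ is independent of $\Lambda$.

Let $s\in E_t\cap\Omega$. By Jensen's inequality, the mean of $\mu_0$ over the ball $\{\Phi_h(s):|h|\le1\}$ is at least $\Lambda\,\delta_t(s)^{-m}$. Hence the maximal function of $\pi$ is at least $c\Lambda\,\delta_t(s)^{-m}$ throughout $B(s,r_t(s))$. Consequently,

$$\ell_{t'}(s)\ge r_t(s)\ge c_*\,\ell_t(s)/t\qquad\text{whenever }t'<c\Lambda\,\delta_t(s)^{-m}.$$

Given a positive integer $H$, choose $\Lambda$ with $c\Lambda>2^{mH}$. For large integers $j$, define the random variables

$$\phi(j)=-\log_2\ell_{2^j},\qquad\Xi_j=\max\{0,\log_2(2^j\delta_{2^j})\}.$$

They are almost surely finite, and $\phi$ is nondecreasing in $j$. With $C_0=-\log_2c_*$, we have shown that

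$$\phi(j')\le\phi(j)+j+C_0\qquad\text{whenever }j'\le m\,(j+H-\Xi_j).\tag{4.13}$$

• **Step 2. Iteration.** Put $j_i=m^i-H$ for $i\ge i_0$, where $i_0$ is so large that $2^{j_{i_0}}\ge t_0(\Lambda)$. Define

$$Z_i=\sup_{l\in\mathbb N_0}\,\big(\Xi_{j_i+l}-l/4\big)\ \ge0 .$$

By (4.12),

$$\mathbb E Z_i\le\mathbb E\,2^{Z_i}\le\sum_{l\ge0}2^{-l/4}\,\mathbb E\,2^{\Xi_{j_i+l}}\le C_1,$$

with $C_1$ independent of $H$. Put $C_2=4C_1+3$, and now fix $H\ge C_0+4C_2+1$.

For $N>i_0$, define random integers by backward recursion:

$$o_N=0,\qquad o_i=\Big\lceil\tfrac43\big(o_{i+1}/m+Z_i\big)\Big\rceil\quad(i_0\le i<N).$$

Since $m\ge2$, we have $\mathbb Eo_i\le\frac23\,\mathbb Eo_{i+1}+\frac43C_1+1$, and hence $\mathbb Eo_i\le C_2$. Furthermore,

$$m\,\big(j_i+o_i+H-\Xi_{j_i+o_i}\big)\ge m\,\big(m^i+\tfrac34o_i-Z_i\big)\ge j_{i+1}+o_{i+1}.$$

So (4.13) applies with $j=j_i+o_i$ and $j'=j_{i+1}+o_{i+1}$. Summation gives

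$$\phi(j_N)\le\phi(j_{i_0}+o_{i_0})+\frac{m^N}{m-1}+\sum_{i=i_0}^{N-1}(o_i+C_0-H).$$

By Markov's inequality, the bounds $o_{i_0}\le4C_2$ and $\sum_io_i\le4C_2(N-i_0)$ hold together with probability at least $1/2$. On this event,

$$\phi(j_N)\le\frac{j_N}{m-1}+H+\phi\big(j_{i_0}+\lceil4C_2\rceil\big)-(N-i_0).$$

The random term on the right is almost surely finite and does not depend on $N$. Hence, for all large $N$, the set

$$A_N=\{\ell_{t_N}\ge\varrho_N\},\qquad\text{where }\ t_N=2^{j_N},\quad\varrho_N=2^{N/2}\,t_N^{-1/(m-1)},$$

satisfies $P(A_N)\ge1/3$.

• **Step 3. The contradiction.** Take a maximal $2\varrho_N$-separated subset of $A_N$. The open balls of radius $\varrho_N$ about its points are disjoint and lie in $E_{t_N}$, whose measure is $O(1/t_N)$. Thus $A_N$ is covered by balls whose radii add up to

$$O\big(t_N^{-1}\varrho_N^{1-m}\big)=O\big(2^{-N(m-1)/2}\big).$$

It follows that the coordinate projections of $\limsup A_N$ are null sets. On the other hand, $P(\limsup A_N)\ge1/3$ and $P(\partial\Omega)=0$. So there is a compact set $A\subset\operatorname{int}\Omega$ with $P(A)>0$ whose coordinate projections $N_1,\dots,N_m$ are null sets.

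Put $\mu=\sigma+G\,ds$. Choose smooth functions $0\le\chi_l\le1$ which equal $1$ on $N_j$ and whose supports shrink to $N_j$. For $\psi\in C_c^\infty(\operatorname{int}\Omega)$, test the $i$-th row of (4.4) with $\psi(s)\int_{-\infty}^{s_j}\chi_l$. In the limit,

$$\int\psi\,1_{N_j}(s_j)\,d\mu_{ij}=0 .$$

Hence $|\mu_{ij}|(A)=0$ for all $i$ and $j$. This contradicts $P(A)>0$. ∎

### e) Proof of Theorem 4.3.

By the preceding proof, $\sigma=\sigma^a$ is a function, which we extend by zero. We take $\mu_0=0$ and put $\alpha=\beta+1$.

• **Step 1. A bound for large values of $\sigma$.** Let $M\ge1$, and let $\eta\in\partial b(v)$ with $|\eta|\le M$. By Lemma 2.4., $d(v)\ge\delta:=cM^{-1/\alpha}$. Testing the supremum which defines $b^*(\eta')$ with the point $v+\delta\eta'/(2|\eta'|)$, we get

$$D(\eta',v)\ge\tfrac12\delta\,|\eta'|-C\delta^{-\beta}\ge\tfrac14\delta\,|\eta'|\qquad\text{if }|\eta'|\ge CM .$$

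Put $\theta(s,\varrho)=1+\operatorname{avg}_{B(s,\varrho)}|\sigma|$. Let $r$ be an $\varepsilon$-radius with $\varepsilon\le\varepsilon_0$, and suppose that $\theta(s,C_Xr(s))\le M$ on a measurable set $A\subset E$. For each $s\in A$, Chebyshev's inequality gives $|\sigma(\Phi_h(s))|\le CM$ for at least half of all $h$. Relation (4.10) also holds outside $\Omega$. Hence (4.11) implies

$$\int_{A\cap\{|\sigma|>C_3M\}}|\sigma|\,ds\le C\,M^{1/\alpha}\,\mathcal E(r).\tag{4.14}$$

• **Step 2. Growth of the mean values.** Let $t$ be large and $s_0\in E_t$. Put $R=\ell_t(s_0)\le1$ and $\theta(\varrho)=\theta(s_0,\varrho)$. We claim that

$$\theta(\varrho)\le C\,\Psi(\varrho),\qquad\Psi(\varrho)=\big(t\,(R/\varrho)^{m-1}\big)^{\alpha/\beta},\qquad\text{for }c_*R/t\le\varrho\le R.\tag{4.15}$$

Let $N$ be a large constant and $N'=2C_XN$. Choose $\varepsilon_1>0$ with $N'\varepsilon_1\le\min\{1,\varepsilon_0\}$. For $\varrho\ge\varepsilon_1R$, the claim follows from (4.8). For smaller $\varrho$, we use

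$$r(s)=N\varrho\,\big(1-|s-s_0|^2/R^2\big)_+ .$$

This is a $(2N\varrho/R)$-radius. By (4.8) and $\varrho\ge c_*R/t$, it satisfies $\mathcal E(r)\le C_N\,t\,\varrho\,R^{m-1}$. On $A=B(s_0,\varrho)$ we have $\theta(s,C_Xr(s))\le M:=4^m\theta(N'\varrho)$. Thus (4.14) and Young's inequality yield

$$\theta(\varrho)\le C\,\theta(N'\varrho)+C_N\,\theta(N'\varrho)^{1/\alpha}\,t\,(R/\varrho)^{m-1}\le C_4\,\theta(N'\varrho)+C_N'\,\Psi(\varrho),$$

where $C_4$ is independent of $N$. Fix $N$ such that $N'\ge2C_4$. Since $\Psi(N'\varrho)\le\Psi(\varrho)/N'$, the quotient $q=\theta/\Psi$ satisfies $q(\varrho)\le\frac12q(N'\varrho)+C$. Iteration proves (4.15).

• **Step 3. Decay of the tail.** By (4.15), $\theta(s,C_Xr_t(s))\le Ct^{m\alpha/\beta}$ on $E_t$. Moreover, $\{|\sigma|>t\}\subset E_t$ up to a null set. So (4.14) with $r=r_t$, together with (4.9), gives

$$\tau\big(Ct^{m\alpha/\beta}\big)\le C\,t^{m/\beta-1}\,\tau(t/2).$$

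Therefore a bound $\tau(t)=O(t^{-\kappa})$ implies the same bound with the exponent $(\beta\kappa+\beta-m)/(m\alpha)$. Starting from $\kappa=0$, we reach every $\kappa$ below the fixed point

$$\kappa_\infty=\frac{\beta-m}{m\beta+m-\beta}.$$

Hence $\sigma\in L^{p/(p-1)}$ whenever $1/(p-1)<\kappa_\infty$. This condition is equivalent to $1/p+1/\beta<1/m$. We conclude by (4.2). ∎

### f) Proof of Theorem 4.4.

Take $\mu_0=0$ and $t=C/\varepsilon$ with a large constant $C$. In (4.2), use $\eta=\sigma_{r_t}$, and put $e=D(\eta,u^*)$. By (4.10), $e$ vanishes almost everywhere outside $E_t$. All assertions except the bound for $\|y^{(1)}\|_{L^\infty}$ now follow from Step 3 of part c), (4.3), (4.8) and (4.9).

The density of $S\sigma$ is at most $t$ outside $E_t$. At a point $\tilde s\in E_t$, it receives contributions only from points $s$ with $|s-\tilde s|\le C_Xr_t(s)\le\ell_t(s)/2$. Such points satisfy $\ell_t(s)\ge\frac23\ell_t(\tilde s)$ and $|s-\tilde s|\le\ell_t(\tilde s)$. By (4.8), the density at $\tilde s$ is therefore at most

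$$C\,\big(t/\ell_t(\tilde s)\big)^m\,|\sigma|\big(B(\tilde s,2\ell_t(\tilde s))\big)\le C\,t^{m+1}.\qquad∎$$

## 5. Sharpness: proof of Theorem 4.5.

**Sketch.** We construct an optimal control which encodes the point $s$. This lets us prescribe its distance from $\partial K$, up to constant factors, as a Hölder function vanishing on a segment. The multiplier has a singular part on that segment, which no integrable field can replace.

Put $\beta=\alpha-1$. Since $1-1/m<(m-1)/\alpha<1$, we can choose $0<\gamma<\vartheta<(m-1)/\alpha$ so close to $(m-1)/\alpha$ that $\kappa=\alpha\vartheta$ satisfies

$$m\,(1-\gamma)<\kappa-m+2<1.\tag{5.1}$$

• **Step 1. A pair of curves.** The following construction is a variant of the embedding in [Assouad 83].

**Lemma 5.1.** There are $n_0\in\mathbb N$ and bounded continuous functions $A,Q:\mathbb R\to\mathbb R^{n_0}$ with $A\cdot Q\ge1$ and

$$A(z)\cdot\big(Q(z)-Q(\tilde z)\big)\ge|z-\tilde z|^\vartheta\qquad\text{for }|z-\tilde z|\le1.\tag{5.2}$$

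Moreover, $A=\sum_{i\ge0}A_i$ with smooth $A_i$ satisfying $|A_i|+2^{-i}|A_i'|\le C\,2^{-\gamma i}$. The function $A$ is nowhere differentiable.

**Proof.** Put $\epsilon=\vartheta-\gamma$. Let $\mathbf e_j$ be the standard basis of $\mathbb C^N=\mathbb R^{2N}$ over $\mathbb C$, indexed modulo $N$. For $j\ge0$, put

$$a_j(z)=2^{-\gamma j}\exp(\mathrm i2^jz)\,\mathbf e_j,\qquad q_j(z)=2^{-\epsilon j}\exp(\mathrm i2^jz)\,\mathbf e_j .$$

For $j\neq l$ with $j\equiv l \pmod N$, the function $a_j\cdot q_l'$ has the primitive

$$p_{jl}(z)=2^{-\gamma j-\epsilon l}\,\frac{2^l}{2^l-2^j}\,\cos\big((2^l-2^j)z\big).$$

Set $A=(\sum a_j,-1)$ and $Q=(\sum q_j,\sum p_{jl})$. With $\delta=|z-\tilde z|$, the left-hand side of (5.2) equals

$$\sum_j2^{-\vartheta j}\big(1-\cos(2^j\delta)\big)+\sum_{j\ne l,\ j\equiv l}R_{jl},\qquad R_{jl}=\int_{\tilde z}^z\big(a_j(z)-a_j(t)\big)\cdot q_l'(t)\,dt .$$

We have

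$$|R_{jl}|\le C\,2^{-\gamma j-\epsilon l}\min\{1,2^j\delta\}\min\{1,2^l\delta\}.$$

For $2^l\delta\le1$, this is immediate. For $2^j\delta\le1<2^l\delta$, integrate by parts. In the remaining case, use the primitive $p_{jl}$.

Let $2^{-i-1}<\delta\le2^{-i}$. The first sum is at least $(1-\cos\frac12)\,2^{-\vartheta i}$. The second is bounded in modulus by

$$C\,2^{-\vartheta i}\sum_{|j-l|\ge N}2^{-c|j-i|-c|l-i|},$$

with $c$ and $C$ independent of $N$. For large $N$, we obtain (5.2) after multiplying $Q$ by a constant.

To achieve $A\cdot Q\ge1$, append the component $1$ to $A$ and a large constant component to $Q$. Finally, adding (5.2) to its counterpart with $z$ and $\tilde z$ exchanged gives $|A(z)-A(\tilde z)|\ge c\,|z-\tilde z|^\vartheta$. Since $\vartheta<1$, $A$ is nowhere differentiable. ∎

• **Step 2. The body $K$ and the barrier $b$.** Write $s=(s',s_m)$. Put $L_j(s)=s_m+s_j$ for $j<m$, and $L_m(s)=s_m$. Let $\Pi_j$ be the orthogonal projection onto $\ker L_j$, and let

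$$V=\{s:|L_j(s)|\le1/2\text{ for all }j\}.$$

Fix $0<\epsilon'<1$ with $\kappa+\epsilon'<m-1$. Choose a bounded $C^1$-function $\rho_0\ge0$ on $\mathbb R$ whose zero set is $[-\frac14,\frac14]$ and which satisfies $|\rho_0'|\le\min\{\frac12,C\rho_0^{1-\epsilon'}\}$. Put

$$\rho(s)=|s'|+\rho_0(s_m).$$

Its zero set $\Gamma$ is a segment in $\operatorname{int}V$. Choose $a>0$ so small that $a\rho^\vartheta<1$ on $V$ and

$$a\,|\rho(s)^\vartheta-\rho(\tilde s)^\vartheta|\le\tfrac12\sum_j|L_j(s-\tilde s)|^\vartheta.\tag{5.3}$$

Let $n=mn_0$, and split each matrix $v\in\mathbb R^{nm}$ into $m$ blocks $v_j\in\mathbb R^{n_0\times m}$. Define matrices $\nu(s)$ and $U(s)$ by their blocks

$$\nu_j(s)=A(L_js)\otimes e_m,\qquad U_j(s)=Q(L_js)\otimes\nabla L_j .$$

With a constant $C_*$ to be fixed in Step 3, put

$$\Theta_1(v)=\max_{\tilde s\in V}\Big(\nu(\tilde s)\cdot\big(v-U(\tilde s)\big)-a\rho(\tilde s)^\vartheta\Big)+C_*\sum_j|v_j\Pi_j|,$$

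$$\Theta(v)=\max\Big\{\Theta_1(v),\ |v|-1-\max_V|U|\Big\}.$$

The function $\Theta$ is convex and Lipschitz, and $\Theta(0)\le-1$. Hence $K=\{\Theta\le0\}$ is a convex body with $0\in\operatorname{int}K$, on which $-\Theta$ is comparable to $d$. Consequently,

$$b=\big((-\Theta)^{-\beta}-1\big)_+\ \text{ on }\operatorname{int}K,\qquad b=\infty\ \text{ elsewhere,}$$

is a barrier of order $\beta$.

Let $v=U(s)$ with $s\in V$. By (5.2) and (5.3), the maximum in $\Theta_1(v)$ is attained only at $\tilde s=s$. Therefore $\Theta(U(s))=-a\rho(s)^\vartheta$. With $\lambda=\beta a^{-\alpha}\rho^{-\kappa}$, we obtain for $s\in V\setminus\Gamma$

$$\partial b(U(s))=\big\{\lambda(s)\,\nu(s)+Z\ :\ Z_j=Z_j\Pi_j,\ |Z_j|\le C_*\lambda(s)\text{ for all }j\big\}.\tag{5.4}$$

The function $\lambda$ does not depend on $C_*$. It is locally integrable, because $\kappa<m-1$.

• **Step 3. A divergence-free field.** Choose $0\le\chi\in C_c^1(-\frac14,\frac14)$ with $\chi=1$ near $0$, and put

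$$\pi=\lambda\,ds+\chi(s_m)\,\mathcal H^1|_\Gamma .$$

We construct fields $Z$ and $G^0$ such that

$$\operatorname{div}\big(\nu\pi+(Z+G^0)\,ds\big)=0,\qquad Z_j=Z_j\Pi_j,\qquad|Z_j|\le C\lambda,\qquad G^0\in L^\infty.\tag{5.5}$$

Fix $j$, and use the linear coordinates $(s',z)$ with $z=L_j(s)$. The coordinate vector belonging to $z$ is $e_m$, and the remaining coordinate vectors span $\ker L_j$. In these coordinates, $\rho$ is comparable to $|s'|+\rho_0(z)$, and $|\partial_z\lambda|\le C\rho^{-\kappa-\epsilon'}$. The slices of $\pi$ are

$$\pi_z=\lambda(\cdot,z)\,ds'+\chi(z)\,\delta_0 .$$

For $0<R\le1$, let $\varphi_R$ be a standard radial mollifier of radius $R$ on $\mathbb R^{m-1}$. Then $\delta_0-\varphi_R=\operatorname{div}'N_R$ for a radial field $N_R$ with $|N_R|\le C\,|s'|^{2-m}\,1_{\{|s'|\le R\}}$.

For $0<\kappa_1<m-1$, the mean of $\rho(\cdot,z)^{-\kappa_1}$ over $B(s',\varrho)$ is at most $C(\rho(s',z)+\varrho)^{-\kappa_1}$. A decomposition into dyadic annuli therefore gives

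$$|N_R|*\rho^{-\kappa_1}\le C\int_0^R(\rho+\varrho)^{-\kappa_1}\,d\varrho ,$$

where the convolution is taken in $s'$. We apply this with $\kappa_1=\kappa$ and with $\kappa_1=\kappa+\epsilon'$. For the Dirac part, we use $|N_R|\le CR^{\kappa-m+2}|s'|^{-\kappa}$ and the fact that $\rho_0(z)=0$ on $\operatorname{supp}\chi$. The result is

$$\pi_z*\varphi_R\le CR^{1-m},\qquad|\pi_z*N_R|\le CR^{\kappa-m+2}\lambda,\qquad|\partial_z(\pi_z*N_R)|\le C\lambda .$$

Put $R_i=2^{-i/m}$ and define

$$G^0_j=-\sum_i(\pi_z*\varphi_{R_i})\,A_i(z)\otimes e_m,\qquad Z_j=-\sum_i\partial_z\big(A_i(z)\otimes(\pi_z*N_{R_i})\big).$$

Here the rows of $Z_j$ are read as vectors in $\ker L_j$. By (5.1), both

$$\sum_i2^{-\gamma i}R_i^{1-m}\qquad\text{and}\qquad\sum_i2^{(1-\gamma)i}R_i^{\kappa-m+2}$$

converge. This gives the bounds in (5.5). The equation in (5.5) follows term by term from $\pi_z=\pi_z*\varphi_{R_i}+\operatorname{div}'(\pi_z*N_{R_i})$. We now fix $C_*$ such that $|Z_j|\le C_*\lambda$ for all $j$.

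• **Step 4. The state and the integrand.** Let $\bar Q$ agree with $Q$ on $[-\frac12,\frac12]$ and be extended continuously by constants. Define $x^0$ by its blocks

$$x^0_j(s)=\int_0^{L_j(s)}\bar Q(z)\,dz .$$

Then $Jx^0=U$ on $V$ and $|x^0(s)|\le C|s|$. Outside $V$, the gradient $Jx^0$ takes its values in the compact set $U(\partial V)\subset\operatorname{int}K$.

Multiply $x^0$ by a logarithmic cutoff $0\le\zeta\le1$ which has compact support, equals $1$ on $V$, and makes $\sup|s|\,|\nabla\zeta|$ sufficiently small. Put $x^*=\zeta x^0$ and $u^*=Jx^*$. Outside $V$, the control $u^*$ then stays in a compact subset of $\operatorname{int}K$. Translations and the rescaling $x\mapsto t\,x(\cdot/t)$ preserve the values of gradients, so we may assume that $\operatorname{supp}\zeta\subset\operatorname{int}\Omega$. Since $\kappa<m-1$,

$$d_0(u^*)^{-\alpha}\le d(u^*)^{-\alpha}\in L^1(\Omega).$$

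Define $\sigma=\nu\pi+Z\,ds$ on $V$. Outside $V$, let $\sigma$ be given by a bounded measurable selection of $\partial b(u^*)$. By (5.4), $\sigma^a\in\partial b(u^*)$ almost everywhere.

Choose $\psi\in C_c^\infty(\operatorname{int}V)$ with $\psi=1$ near $\Gamma$. By (5.5), the divergence of $\psi(\sigma+G^0)$ is a bounded function with compact support. It therefore equals $\operatorname{div}B$ for some bounded field $B$. Put

$$G=\psi\,G^0-B-(1-\psi)\,\sigma .$$

Then $G$ is bounded, and $\operatorname{div}(\sigma+G\,ds)=0$ on $\mathbb R^m$.

• **Step 5. Optimality.** Let $x$ be feasible, and test the last equation with mollifications of $x-x^*$. The mollified gradients of $x$ take their values in $K$, and those of $x^*$ converge uniformly to $U$ on $\Gamma$. For $s\in\Gamma$ and $v\in K$, the definition of $\Theta_1$ gives $\nu(s)\cdot(v-U(s))\le0$. So the contribution of the singular part is nonpositive in the limit, and

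$$\int_\Omega(\sigma^a+G)\cdot(Jx-u^*)\,ds\ge0 .$$

Since $\sigma^a\in\partial b(u^*)$, the pair $(x^*,u^*)$ is a global minimizer.

• **Step 6. There is no integrable multiplier.** Suppose that (MP) and (K) hold with $y^{(1)}\in L^1$. Then $y^{(k)}=0$ for $k\ge2$, and $\eta=y^{(1)}-G$ belongs to $\partial b(u^*)$ almost everywhere. The measure $\sigma-\eta\,ds$ is divergence-free in $\operatorname{int}V$. By (5.4), its $m$-th block there has the form

$$\chi(s_m)\,A(s_m)\otimes e_m\ \mathcal H^1|_\Gamma+\tilde Z\,ds,\qquad\tilde Z\in L^1,\quad\tilde Ze_m=0 .$$

Test with $\psi_1(s')\,\psi_2(s_m)$, where $\psi_1(0)=1$ and both factors have small support. It follows that the distributional derivative of $\chi A$ is an integrable function near $0$. Thus $A$ is absolutely continuous near $0$, in contradiction to Lemma 5.1. ∎

## 6. Application to hyperelastic image registration.

Consider the registration problem of [Wagner 13], Section 5, with $n=m=2$, $K=\{|v|\le R\}$ and

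$$g(s,\xi,v,\omega_2)=\big(I_1(s-\xi)-I_0(s)\big)^2+c_1\sum_{i,j}|v_{ij}|^q+c_2\,(\omega_2-v_{11}-v_{22})^2 .$$

Here $I_0\in L^\infty$, $I_1\in C_c^1$ and $c_1,c_2\ge0$. Assumptions 3.1. hold for every $q\ge1$, including the nonsmooth case $q=1$.

**Proposition 6.1.** Conditions (MP) and (K) hold with $y^{(1)}\in L^1$ and $y^{(2)}\in L^\infty$ in each of the following cases.

1) $b=0$ on $K$, and the minimizer satisfies $\int_\Omega(R-\|u^*\|)^{-2}\,ds<\infty$.

2) $b(v)=a\,\big((R-\|v\|)^{-1}-R^{-1}\big)$ on $K$ for some $a>0$, and the minimizer is arbitrary.

**Proof.** Apply Theorem 4.2. In the second case, use also Lemma 2.4., 2). ∎

In the second case, $b$ is finite at all boundary points of $K$ of rank two. The additional term may thus have an arbitrarily small weight, and it still permits the restriction $|Jx|\le R$ to be active.
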